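# Online Algorithms for Multi-shop Problems with Switching and Machine Learned Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a customer who repeatedly chooses among $n$ shops and pays to switch between them. For arbitrary bills, the optimal deterministic competitive ratio is $2n-1$. We show that the number of shops can be replaced by the *rank* of the bills. Suppose that the bill vectors span $d$ dimensions, that bills at different shops differ by a factor of at most $\Delta$, and that shops charge arbitrary entry and exit fees. Then the work function algorithm is $O(d\log\Delta)$-competitive without knowing $d$ or $\Delta$, and this is optimal. We also determine the optimal randomized ratio, and the optimal dependence on the number and error of machine learned (ML) recommendations. For repeated multi-shop ski rental, the ratio is $\Omega(\Delta)$ when the skier is locked into one shop. With switching, it becomes $\Theta(\log^2\Delta)$ deterministically and $\Theta(\log\log\Delta)$ with randomization.

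## 1 Introduction

A cloud customer has to pick a provider before she knows what she will consume. She faces many offers, but they all price the same few resources. She can correct a poor choice later, at the cost of moving her data.

Two models describe parts of this situation. In the *multi-shop ski rental* (MSSR) problem of Ai et al. [2], each shop has a renting price and a buying price. Wang, Li and Wang [1] add ML advice to the version in which the skier never changes shops. Their guarantees grow linearly with the spread of the prices, and they leave switching for future work. *Metrical task systems* [3] allow switching and arbitrary bills, but their competitive ratio (CR) grows with the number of shops. We ask what is achievable when the shops are many and their pricing is low-dimensional.

**The multi-shop problem with switching.** In each period the customer sees the bill that every shop would charge, and selects a shop. Each shop has its own fee for entering and leaving. Shops may also lie in $R$ regions, with an arbitrary metric of transfer costs between regions. In the ski rental version a period is a season, whose length is not known in advance.

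**Consistency and Robustness.** Each of $m$ ML models may recommend a shop in each period. The error $\eta$ is the factor by which the prices of the best recommendation differ from those of the optimal shop. Following [15, 16], *consistency* is the CR under correct advice and *robustness* is the CR under arbitrary advice.

**Main Results.** The table gives the optimal CR for one region, in the worst case over all numbers of shops and all fees. The first two rows assume $d\ge3$ and $\Delta\ge d^5$.

| Bills | Deterministic | Randomized |
|---|---|---|
| Rank $d$ | $\Theta(d\log\Delta)$ | $\Theta\big(d\log\Delta/\log(d\log\Delta)\big)$ |
| Linear tariffs on $d$ resources | $\Theta(d\log\Delta)$ | $\Theta(d\log\log_d\Delta)$ |
| Ski rental seasons | $\Theta(\log^2\Delta)$ | $\Theta(\log\log\Delta)$ |

- Our main theorem bounds the cost of the work function algorithm on every input, in terms of any low-rank approximation of that input. With $R$ regions it gives a CR of $O(Rd\log\Delta)$, and we prove a matching lower bound (Section 3.1).
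- We give a new randomized algorithm whose CR has the optimal order for rank $d$ (Section 3.2).
- When bills come from $d$ priced resources, we obtain a CR of $O(\log m+d\log(2+\log_d\eta))$ without knowing $\eta$. The orders of consistency, error dependence and robustness are optimal simultaneously (Section 4.1).
- We determine the order of the CR of repeated MSSR with switching (Section 4.2).

Complete proofs are in the appendix.

**Related Work.** Borodin, Linial and Saks [3] proved that the deterministic CR for arbitrary bills is $2n-1$, which the work function algorithm attains [4]. Burley and Irani [5] studied restricted sets of bills.

The closest work is by Bubeck and Rabani [6], who allow $d$ distinct bill vectors. For equal fees they obtain $\Theta(d\log(en/d))$ deterministically. Already for $d=2$, they prove lower bounds of $\Omega(\log n)$ for randomized algorithms and $\Omega(n)$ for deterministic algorithms on two-level trees. Their bounds that are independent of $n$ concern bills in $\{0,\infty\}$, a setting developed further by Gan, Sun and Umboh [7]. We allow real bills from an entire subspace and unequal fees. Our binary-search lower bound adapts the one in [6].

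Ai et al. [2] and Lotker et al. [17] treat switching within a single season. Antoniadis et al. [14] combine several predictors in general metrics, where the loss is quadratic in their number.

Rank is known to control regret in expert problems [10]. The triangular sequences in our proofs are versions of the eluder dimension [8, 9], and bounding their length by volumes or determinants is a standard idea. What is new here is the reduction to such sequences when fees have arbitrarily many scales. Algorithm 3 combines known updates for weighted stars [11, 12] with fixed sharing [13].

## 2 Preliminaries

Shop $i\in\mathcal N=\{1,\dots,n\}$ has a fee $a_i>0$ and a region $\kappa(i)\in\{1,\dots,R\}$. Given a metric $\delta$ on the regions, switching between distinct shops costs
$$D(i,j)=a_i+\delta(\kappa(i),\kappa(j))+a_j,$$
and $D(i,i)=0$. Unequal entry and exit fees can be replaced by their average, which changes the cost of any schedule by a bounded amount. We write $\Gamma=2\max_i a_i+\max\delta$.

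The customer starts at $s_0$. In period $t=1,\dots,T$ she sees a bill vector $c_t\in\mathbb R_{\ge0}^n$, chooses $s_t$, and pays $D(s_{t-1},s_t)+c_t(s_t)$. An algorithm has CR at most $\rho$ if $\mathbb E[\mathrm{ALG}]\le\rho\,\mathrm{OPT}+C$, where $C$ is independent of the input sequence. The adversary is oblivious.

The bills have *rank $d$* if they lie in a $d$-dimensional subspace. They have *spread $\Delta$* if $c_t(i)\le\Delta c_t(j)$ for all $t,i,j$.

In the *priced model*, shop $i$ has a price vector $p_i\in\mathbb R_{>0}^d$, and $c_t(i)=C_t(p_i)$ for a nondecreasing function $C_t$ that is homogeneous of degree one. There, spread $\Delta$ means that the prices of each resource differ by a factor of at most $\Delta$. There are two main examples.

- *Linear tariffs* are $c_t(i)=\langle p_i,u_t\rangle$ for a demand $u_t\ge0$. They have rank $d$.
- A ski season of length $x_t$ has bills $c_t(i)=\min\{r_ix_t,b_i\}$.

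Our randomized algorithms process $c_t$ during the time interval $[t-1,t]$. We write $c$ for the current bill vector.

**Lemma 1.** *Let $R=1$, and let $x(\tau)$ be a continuous, piecewise smooth path of distributions on shops, computed online. There is a randomized online algorithm with*
$$\mathbb E[\mathrm{ALG}]\le\int_0^T\Big(\langle c,x\rangle+\sum_i a_i|x_i'|\Big)d\tau+\Gamma .$$

## 3 Online Algorithms for Low-Rank Bills

### 3.1 A Deterministic Algorithm with a Rank Guarantee

We use the classical work function algorithm without modification.

> **Algorithm 1: The work function algorithm**
>
> Set $w_0(i)=D(s_0,i)$. In period $t$:
> 1. Set $w_t(i)=\min_j\{w_{t-1}(j)+c_t(j)+D(j,i)\}$ for every $i$.
> 2. Choose as $s_t$ a shop $j$ that attains this minimum for $i=s_{t-1}$.

**Theorem 1.** *Fix any input and any subspace $U\subseteq\mathbb R^n$ of dimension $d\ge1$. Let*
$$S=\sum_t\|c_t\|_\infty,\qquad Z=\sum_t\min_{u\in U}\|c_t-u\|_\infty,\qquad G=R(\mathrm{OPT}+2\Gamma)+2Z .$$
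*The cost of Algorithm 1 satisfies*
$$\mathrm{ALG}\le 4G+30\,d\,G\ln(1+2S/G).$$

*Proof sketch of Theorem 1:* The work function gives each region a clock that ends near OPT. The algorithm enters shop $i$ only if its bills were small during the last $2a_i$ units of that clock. It leaves only after those bills total at least $2a_i$. We pick a clock value and consider the visits whose look-back windows contain it. After division by the fees, on average half of their bills form a nearly triangular matrix. Each row of this matrix enlarges the volume of a convex body in $U$ by a constant factor, which bounds the number of rows.

For bills of rank $d$ and spread $\Delta$, we may take $Z=0$, and $S\le\Delta\,\mathrm{OPT}$.

**Corollary 1.** *On bills of rank $d$ and spread $\Delta$, the CR of Algorithm 1 is at most $4R+30Rd\ln(1+2\Delta/R)$.*

**Remark 1.** Only the aggregate ratio $S/\mathrm{OPT}$ matters in Theorem 1, so individual bills may be zero. The bound holds for all subspaces at once.

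All three factors in Corollary 1 are necessary.

**Theorem 2.** *Let $d\ge4$, or let $d\ge2$ and $R=1$. For every $\Delta\ge(Rd)^2$, there are linear tariffs with $d$ resources, $R$ regions and spread $\Delta$ on which every deterministic algorithm has CR at least $Rd\log_2\Delta/32$.*

**Remark 2.** For $R=1$ and $d=2$, the construction uses two distinct bill vectors and forces a CR of $n/4$. Thus the $O(d\log(en/d))$ bound of [6] does not extend to unequal fees. Taking $R$ large shows that no bound polylogarithmic in $\Delta$ holds for arbitrary metrics, even at rank four.

### 3.2 A Randomized Algorithm with a Rank Guarantee

Let $R=1$. The algorithm keeps a distribution on nonempty sets $A$ of candidate shops. Let $i_A$ be a shop of minimum fee in $A$, and write $a_A=a_{i_A}$ and $c(A)=c(i_A)$. When $A$ is charged, some of its mass passes to the candidates that were much cheaper.

> **Algorithm 2: A randomized algorithm with integer parameter $Q\ge2$**
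>
> 1. Start with $x_{\mathcal N}=1$.
> 2. When $c(A)>0$, let $A^+=\{j\in A:c(j)\le c(A)/Q\}$.
> 3. Evolve $x$ by
> $$a_Ax_A'=(\lambda-c(A))x_A+\tfrac12\sum_{B:\,B^+=A}c(B)x_B+\lambda\,\mathbf 1[A=\mathcal N],$$
> where $\lambda$ is chosen so that $\sum_Ax_A'=0$.
> 4. Apply Lemma 1 to the distribution of $i_A$.

**Theorem 3.** *Let $Q$ be the least positive integer with $(Q-4d)\ln(1+Q)>2d\ln\Delta$. On bills of rank $d$ and spread $\Delta$, the CR of Algorithm 2 is at most $24Q$. For $d\ge3$ and $\Delta\ge d^5$, this is*
$$O\!\left(\frac{d\log\Delta}{\log(d\log\Delta)}\right),$$
*and no randomized algorithm achieves a smaller order, even with equal fees.*

*Proof sketch of Theorem 3:* We follow the mass that stays in sets containing the optimal shop. A determinant argument shows that it changes sets fewer than $Q$ times. Along the way the fees never decrease, and never exceed the fee of the optimal shop. If the algorithm pays much more than that shop, most of this mass grows exponentially, which is impossible for long.

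## 4 Online Algorithms with Advice from Multiple ML Models

Throughout this section $R=1$, and we work in the priced model with $d\ge2$.

### 4.1 A Randomized Algorithm with Optimal Error Dependence

In period $t$ the models recommend shops $y_t^1,\dots,y_t^m$. Their error with respect to a schedule $o=(o_t)$ is
$$\eta(o)=\max_t\min_k\max_j\max\left\{\frac{p_{o_t,j}}{p_{y_t^k,j}},\ \frac{p_{y_t^k,j}}{p_{o_t,j}}\right\}.$$
The recommended shops may have arbitrary fees and may change arbitrarily often.

Assign shop $i$ to the cell $z(i)=(\lfloor\log_dp_{ij}\rfloor)_{j\le d}$, and represent each nonempty cell by a shop of minimum fee. For a shop $y$, let $\nu_y$ give the representative of cell $z$ the mass
$$\prod_{j=1}^d\frac1{3(1+|z_j-z_j(y)|)^2}.$$
These masses sum to less than one, and we put the remainder on $y$.

> **Algorithm 3: A randomized algorithm with ML advice**
>
> 1. Start with $x_{s_0}=1$.
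> 2. In period $t$, set $\mu=\frac13\nu_{s_0}+\frac1{3m}\sum_k(\nu_{y_t^k}+\mathbf 1_{y_t^k})$.
> 3. Evolve $x$ by $a_ix_i'=\lambda(x_i+\mu_i)-c(i)x_i$, where $\lambda$ is chosen so that $\sum_ix_i'=0$.
> 4. Apply Lemma 1.

**Theorem 4.** *Let $\psi(\eta)=4d\ln(2+\log_d\eta)$. For every schedule $o$, up to an additive constant, Algorithm 3 satisfies*
$$\mathbb E[\mathrm{ALG}]\le6\min\{\ln(6m)+\psi(\eta(o)),\ \ln6+\psi(\Delta)\}\cdot\mathrm{cost}(o).$$
*The factor is at most $6\ln(1+3m)$ if $o$ always uses a recommended shop.*

*Conversely, for linear tariffs with equal fees, every randomized algorithm has worst-case CR:*

- *$\Omega(\log m)$ when the optimal shop is always recommended;*
- *$\Omega(\log m+\psi(\eta))$ under advice of error at most $\eta$, for $\eta\ge d$;*
- *$\Omega(\psi(\Delta))$ at spread $\Delta\ge d$ without advice.*

*The first two lower bounds place no restriction on the spread.*

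### 4.2 Deterministic and Randomized Algorithms for MSSR with Switching

Shop $i$ rents skis at rate $r_i$ and sells them for $b_i$. Seasons arrive one after another, and the skier learns the length of a season only when it ends. Purchased skis last for that season. She may switch shops at any moment, at cost $D$.

**Theorem 5.** *As $\Delta\to\infty$, the optimal worst-case CR of repeated MSSR with switching and spread $\Delta$ is $\Theta(\log^2\Delta)$ for deterministic algorithms and $\Theta(\log\log\Delta)$ for randomized algorithms. The upper bounds of Theorem 4 hold with $d=2$ and an extra factor of 9.*

**Remark 3.** Without switching, the CR can be as large as $\Delta/2$ even with randomization. Take the shops $(r,b)=(1,\Delta)$ and $(\Delta,1)$. The skier chooses one of them with probability at least $1/2$. That shop costs $\Delta$ times the optimum either on long seasons or on short ones.

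## 5 Conclusions

When switching costs consist of entry and exit fees, the CR is bounded by the dimension and spread of the pricing, however many shops there are. We determined its order for three classes of bills, and its dependence on ML advice. Two questions remain. Algorithm 2 may track exponentially many sets, and we do not know an efficient implementation. We also have not determined the randomized CR for several regions.

## References

[1] S. Wang, J. Li, S. Wang. Online algorithms for multi-shop ski rental with machine learned advice. NeurIPS 2020.

[2] L. Ai, X. Wu, L. Huang, L. Huang, P. Tang, J. Li. The multi-shop ski rental problem. SIGMETRICS 2014.

[3] A. Borodin, N. Linial, M. Saks. An optimal on-line algorithm for metrical task system. JACM, 1992.

[4] A. Borodin, R. El-Yaniv. *Online Computation and Competitive Analysis*. Cambridge University Press, 1998.

[5] W. Burley, S. Irani. On algorithm design for metrical task systems. Algorithmica, 1997.

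[6] S. Bubeck, Y. Rabani. Parametrized metrical task systems. APPROX 2020. arXiv:1904.03874.

[7] J. Gan, X. Sun, S. W. Umboh. Improved algorithms and lower bounds for parametrized metrical service systems. arXiv:2607.07098, 2026.

[8] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS 2013.

[9] Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT 2022.

[10] E. Hazan, T. Koren, R. Livni, Y. Mansour. Online learning with low rank experts. COLT 2016.

[11] N. Bansal, N. Buchbinder, J. Naor. A primal-dual randomized algorithm for weighted paging. JACM, 2012.

[12] S. Bubeck, M. Cohen, J. Lee, Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. SODA 2019.

[13] M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.

[14] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, B. Simon. Mixing predictions for online metric algorithms. ICML 2023.

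[15] T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. ICML 2018.

[16] M. Purohit, Z. Svitkina, R. Kumar. Improving online algorithms via ML predictions. NeurIPS 2018.

[17] Z. Lotker, B. Patt-Shamir, D. Rawitz. Rent, lease or buy: randomized algorithms for multislope ski rental. STACS 2008.

## A Proof of Lemma 1

Set $x(\tau)=x(0)$ for $\tau<0$, and serve period $t$ from the distribution $\bar x_t=\int_{t-1}^tx(\tau)\,d\tau$. The expected bills total $\int_0^T\langle c,x\rangle$.

Couple consecutive distributions so that their common mass stays in place. The expected switching cost in period $t$ is then $\sum_ia_i|\bar x_{t,i}-\bar x_{t-1,i}|$. Summed over $t$, this is at most
$$\int_0^T\sum_ia_i|x_i(\tau)-x_i(\tau-1)|\,d\tau\le\int_0^T\sum_ia_i|x_i'|\,d\tau.$$
Reaching the initial distribution costs at most $\Gamma$. ∎

## B Proof of Theorem 1

Let $F(x,y)=x\ln(1+y/x)$ for $x>0$ and $y\ge0$. This function is concave, homogeneous of degree one, and nondecreasing in each argument.

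**Lemma 2.** *Let $v_1,\dots,v_q\in\mathbb R^n_{\ge0}$ and shops $i_1,\dots,i_q$ satisfy $v_k(i_k)\ge1$ and $\sum_{l<k}v_l(i_k)\le2$ for all $k$. Put $M=\sum_k\|v_k\|_\infty$ and $Y=\sum_k\min_{u\in U}\|v_k-u\|_\infty$. Then*
$$q\le2Y+7.5\,d\,F(2Y+1,2M).$$

*Proof.* Let $\bar v_k\in U$ be nearest to $v_k$, so that $\|\bar v_k\|_\infty\le2\|v_k\|_\infty$. Scan the vectors and add up their approximation errors. Whenever the sum reaches $1/2$, discard the current vector and start a new piece. This discards at most $2Y$ vectors and leaves at most $2Y+1$ pieces.

Fix a piece and renumber it as $1,\dots,q'$. Within it,
$$\bar v_k(i_k)\ge\tfrac12,\qquad\sum_{l<k}|\bar v_l(i_k)|\le\tfrac52 .$$
Let $K_0=\{u\in U:\|u\|_\infty\le1\}$ and $K_k=K_{k-1}+[-\bar v_k,\bar v_k]$.

Coordinate $i_k$ has absolute value at most $7/2$ on $K_{k-1}$. Hence every chord of $K_{k-1}$ parallel to $\bar v_k$ has length at most $14\|\bar v_k\|_2$. Passing to $K_k$ lengthens every such chord by $2\|\bar v_k\|_2$. By Fubini's theorem, $\operatorname{vol}K_k\ge\frac87\operatorname{vol}K_{k-1}$.

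If $M'$ is the sum of $\|v_k\|_\infty$ over the piece, then $K_{q'}\subseteq(1+2M')K_0$. Thus
$$q'\le \frac{d\ln(1+2M')}{\ln(8/7)}\le7.5\,d\,F(1,2M').$$
Summing over the pieces and using the properties of $F$ proves the lemma. ∎

**Step 1: Clocks.** The work function is nondecreasing in $t$ and satisfies $w_t(i)\le w_t(j)+D(j,i)$. Also $\mathrm{OPT}=\min_iw_T(i)$. By the choice of $s_t$,
$$w_t(s_{t-1})=w_{t-1}(s_t)+c_t(s_t)+D(s_t,s_{t-1})\ge w_t(s_t)+D(s_t,s_{t-1})\ge w_t(s_{t-1}).$$
Equality holds throughout, so
$$c_t(s_t)=w_t(s_t)-w_{t-1}(s_t),\qquad D(s_{t-1},s_t)=w_t(s_{t-1})-w_t(s_t).\tag{1}$$

Define the clock of region $k$ by
$$g_t(k)=\min_j\{w_t(j)+a_j+\delta(\kappa(j),k)\}.$$
It is nondecreasing in $t$ and lies in $[0,\mathrm{OPT}+\Gamma]$. The definition and the triangle inequality give
$$|w_t(i)-g_t(\kappa(i))|\le a_i,\qquad|g_t(k)-g_t(k')|\le\delta(k,k').\tag{2}$$
If some $j\ne i$ attains the minimum defining $w_t(i)$, then $w_t(i)\ge w_t(j)+D(j,i)\ge g_t(\kappa(i))+a_i$. Therefore
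$$w_t(i)<g_t(\kappa(i))+a_i\quad\Longrightarrow\quad w_t(i)=w_{t-1}(i)+c_t(i).\tag{3}$$
When the algorithm moves from $s$ to $i\ne s$ at time $t$, identity (1) forces three of the inequalities in (2) to be tight:
$$w_t(s)=g_t(\kappa(s))+a_s,\quad w_t(i)=g_t(\kappa(i))-a_i,\quad g_t(\kappa(s))-g_t(\kappa(i))=\delta(\kappa(s),\kappa(i)).\tag{4}$$

**Step 2: Reduction to fees.** Suppose the algorithm moves at times $t_1<\dots<t_J$ to shops $i_1,\dots,i_J$, and put $t_0=0$ and $i_0=s_0$. Write
$$k_e=\kappa(i_e),\qquad\ell_e=2a_{i_e},\qquad\Lambda=\sum_{e=1}^{J-1}\ell_e,\qquad H=\mathrm{OPT}+2\Gamma.$$
We bound the three kinds of cost separately.

- The fees total at most $\sum_{e=0}^J\ell_e\le\Lambda+2\Gamma$.
- By (1) and (2), the bills during visit $e$ are at most $\ell_e$ plus the increase of the clock of region $k_e$ over the periods served. They total at most $RH+\Lambda+2\Gamma$.
- By (4), the transfer costs equal
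$$g_0(k_0)+\sum_{e=0}^{J-1}\big(g_{t_{e+1}}(k_e)-g_{t_e}(k_e)\big)-g_{t_J}(k_J)\le\sum_kg_T(k)\le RH.$$

Hence
$$\mathrm{ALG}\le4RH+2\Lambda.\tag{5}$$

**Step 3: Windows.** For $1\le e<J$, define
$$u_e=\sum_{t_e<t\le t_{e+1}}c_t,\qquad v_e=u_e/\ell_e,\qquad\theta_e=g_{t_e}(k_e),\qquad W_e=(\theta_e-\ell_e,\theta_e].$$
By (4), $u_e(i_e)\ge w_{t_{e+1}}(i_e)-w_{t_e}(i_e)\ge\ell_e$. Thus $v_e(i_e)\ge1$.

Let $P_e$ consist of the visits $1\le f<e$ in the same region whose windows meet $W_e$. We claim that
$$\sum_{f\in P_e}u_f(i_e)\le\ell_e.\tag{6}$$
Assume $P_e$ is nonempty and let $f$ be its first member. Then $\theta_f>\theta_e-\ell_e$. For $t_f<t\le t_e$,
$$w_t(i_e)\le\theta_e-a_{i_e}<\theta_f+a_{i_e}\le g_t(k_e)+a_{i_e}.$$
By (3), and then by (4) and (2),
$$\sum_{t_f<t\le t_e}c_t(i_e)=w_{t_e}(i_e)-w_{t_f}(i_e)\le\theta_e-\theta_f<\ell_e .$$
The blocks of periods in (6) are disjoint and lie in $(t_f,t_e]$, which proves the claim.

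For $\theta\in W_e$, let
$$X_e(\theta)=\sum_{f\in P_e:\ \theta\in W_f}v_f(i_e).$$
Since $W_f$ has length $\ell_f$, (6) gives $\int_{W_e}X_e\le\ell_e$. Call $e$ *good at $\theta$* if $\theta\in W_e$ and $X_e(\theta)\le2$. By Markov's inequality, $e$ is good on a set of measure at least $\ell_e/2$.

**Step 4: Counting.** Fix a region $k$ and a value $\theta$. The visits of that region that are good at $\theta$, taken in time order, satisfy the hypotheses of Lemma 2. Let $q,M,Y$ be the corresponding functions of $(k,\theta)$.

All windows lie in $(-\Gamma,\mathrm{OPT}+\Gamma]$, which has length $H$. We integrate over this interval and sum over regions. Because the blocks of periods are disjoint,
$$\sum_k\int q\ge\Lambda/2,\qquad\sum_k\int M\le S,\qquad\sum_k\int Y\le Z.$$
Lemma 2 and Jensen's inequality now give $\Lambda/2\le2Z+7.5\,d\,F(RH+2Z,2S)$. Substituting this into (5) proves the theorem. ∎

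## C Proof of Theorem 2

We use the standard method of averaging over offline schedules [3].

**Lemma 3.** *Suppose each shop $s$ has an allowed bill vector $c_s$ with $0<c_s(s)\le\min_{i\ne j}D(i,j)$. Suppose maps $f_1,\dots,f_K:\mathcal N\to\mathcal N$ satisfy*
$$\sum_hc_s(f_h(s))\le A\,c_s(s),\qquad D(f_h(s),f_h(s'))\le D(s,s')/K$$
*for all $s,s',h$. Then every deterministic algorithm has CR at least $K/(A+1)$.*

*Proof.* Present $c_s$ whenever the algorithm is at $s$. Whether it stays or moves, it pays at least $c_s(s)$, so its cost is unbounded. Let offline schedule $h$ serve this period at $f_h(s)$. Together the $K$ schedules pay at most $A\cdot\mathrm{ALG}$ in bills and $\mathrm{ALG}+K\Gamma$ for switching. ∎

Put $d'=d$ if $R=1$, and $d'=d-2$ otherwise. Let
$$L=\lceil\tfrac14\log_2\Delta\rceil,\qquad K=Rd'L,\qquad\pi_l=2^{1-l}\Delta\quad(1\le l\le L).$$
Since $L\le2^{L-1}\le\Delta^{1/4}$, we have $\pi_l\ge\Delta^{3/4}\ge K$.

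**The shops.** Every shop has one *expensive* resource and charges price 1 for the others. Region $k$ contains the following shops.

- For $j\le d'$ and $l\le L$, the *main shop* $(k,j,l)$ charges $\pi_l$ for resource $j$. Its fee is $\Delta(2K)^{(k-1)L+l}$.
- If $R>1$, there are two *auxiliary shops*, which charge $\Delta$ for resources $d-1$ and $d$ respectively. Their fee is $\Delta(2K)^{R+1-k}$.

Distinct regions are at distance $2K\max_ia_i$. The vector $c_s$ is the bill for one unit of the expensive resource of $s$. Thus $K\le c_s(s)\le\Delta$.

**The maps.** There is one map for each main shop $(k,j,l)$. Let $s$ lie in region $k^*$.

- If $k\le k^*$, the image of $s$ is $(k,j,l)$, unless $s$ is a main shop with resource $j$ and a larger fee. In that case it is $(k,j',l)$, for a fixed $j'\ne j$.
- If $k>k^*$, the image is the first auxiliary shop of region $k$, unless $s$ is itself a first auxiliary shop. In that case it is the second auxiliary shop of region $k$.

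**Bills.** An image has the same expensive resource as $s$ only if $s=(k,j,l^*)$ and the image is $(k,j,l)$ with $l\ge l^*$. These images pay at most $2c_s(s)$ in total. All the others pay 1 each. So we may take $A=3$.

**Switching.** A map never leaves its region, so the switching condition holds when $s$ and $s'$ lie in different regions. Suppose they lie in the same region and their images differ. Then the two images have a common fee $a$, and one of $s,s'$ has fee at least $2Ka$. The condition holds in this case too.

Lemma 3 gives a CR of at least $K/4\ge Rd\log_2\Delta/32$. ∎

## D Proof of Theorem 3

**Step 1: The cost of the algorithm.** Whenever $B^+$ is nonempty, $a_{B^+}\ge a_B$. The condition $\sum_Ax_A'=0$ therefore determines $\lambda$ as a smooth nonnegative function of $x$ within each period. Also $x_A'\ge0$ when $x_A=0$, so $x$ remains a distribution.

Put $\Lambda=\int_0^T\lambda$ and $\sigma=\sum_Ac(A)x_A$. The differential equation gives
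$$\sum_Aa_Ax_A'\le2\lambda-\sigma/2,\qquad\sum_Aa_A|x_A'|\le2\lambda+3\sigma/2 .$$
Integrating the first inequality yields $\int\sigma\le4\Lambda+\Gamma$. By Lemma 1,
$$\mathbb E[\mathrm{ALG}]\le12\Lambda+4\Gamma.\tag{7}$$

**Step 2: No chain $A_0\supset\dots\supset A_Q$ has every $A_k=A_{k-1}^+$,** even when different steps use different bills. Suppose such a chain exists. Let $i_k=i_{A_{k-1}}$, and let $c^{(k)}$ be the bill used at step $k$. Define $v_k\in\mathbb R^Q$ by
$$v_k(l)=c^{(k)}(i_l)/c^{(k)}(i_k).$$
These vectors span at most $d$ dimensions and have entries in $[0,\Delta]$. Moreover $v_k(k)=1$, and $v_l(k)\le1/Q$ for $l<k$.

Let $P_k=Q^{-2}I+\sum_{l\le k}v_lv_l^{\mathsf T}$. The $k$th diagonal entry of $P_{k-1}$ is at most $k/Q^2\le1/Q$. By Cauchy–Schwarz,
$$\frac{\det P_k}{\det P_{k-1}}=1+v_k^{\mathsf T}P_{k-1}^{-1}v_k\ge1+Q .$$
On the other hand, $P_Q-P_0$ has rank at most $d$ and trace at most $Q^2\Delta^2$. Hence
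$$(1+Q)^Q\le(1+Q^4\Delta^2)^d\le(1+Q)^{4d}\Delta^{2d},$$
which contradicts the choice of $Q$.

**Step 3: For every shop $o$ and time interval $[\alpha,\beta]$,**
$$\int_\alpha^\beta\lambda\le2Q\Big(a_o+\int_\alpha^\beta c(o)\Big).\tag{8}$$
Call $\tau\in[\alpha,\beta]$ *good* if $\int_\tau^t(\lambda/2-Qc(o))\ge0$ for every $t\in[\tau,\beta]$. Riesz's rising sun lemma states that the remaining times form, up to endpoints, disjoint intervals on each of which the integral of $\lambda/2-Qc(o)$ is nonpositive. They contribute at most $2Q\int_\alpha^\beta c(o)$ to the left side of (8). It remains to bound $\Lambda_g=\int_{\rm good}\lambda$.

The variables $z_A=a_Ax_A$ with $o\in A$ satisfy a closed linear system, because $B^+=A$ implies $B\supseteq A$. Consider a Markov chain that starts in $\mathcal N$ at time $\tau$. From $A$ it jumps to $A^+$ at rate $c(A)/a_A$ when $o\in A^+$, and otherwise it stays. Give its trajectory the weight
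$$V_\tau=2^{-\#\text{jumps}}\exp\int_\tau^\beta\frac{\lambda-c(A)\mathbf 1[o\notin A^+]}{a_A}\,dt,$$
where $A$ is the current state and the second term is zero when $c(A)=0$.

The expected weights in the states obey the homogeneous part of the system for $z$. The source term is $\lambda$ at $\mathcal N$, and $z(\alpha)\ge0$. Variation of constants therefore gives
$$a_o\ge\sum_{A\ni o}z_A(\beta)\ge\int_\alpha^\beta\lambda(\tau)\,\mathbb E[V_\tau]\,d\tau,\tag{9}$$
where the first inequality uses $a_A\le a_o$.

If $o\notin A^+$, then $c(A)\le Qc(o)$. Along any trajectory, $1/a_A$ is a positive nonincreasing step function. It is thus a nonnegative combination of indicators of intervals that start at $\tau$. For good $\tau$, it follows that $\int_\tau^\beta(\lambda/2-Qc(o))/a_A\ge0$. Together with Step 2, this gives
$$V_\tau\ge2^{1-Q}\exp\Big(\frac1{2a_o}\int_\tau^\beta\lambda\Big).$$
Substitute $y=\int_\tau^\beta\lambda$ in (9). The good times correspond to a subset of $[0,\infty)$ of measure $\Lambda_g$, so
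$$a_o\ge2^{1-Q}\int_0^{\Lambda_g}e^{y/(2a_o)}\,dy.$$
Hence $\Lambda_g\le2a_o\ln(1+2^{Q-2})\le2Qa_o$, which proves (8).

Summing (8) over the visits of an optimal schedule gives $\Lambda\le2Q(\mathrm{OPT}+\Gamma)$. By (7), the CR is at most $24Q$. The definition of $Q$ gives $Q=O(d+d\ln\Delta/\ln(2+d\ln\Delta))$, and the second term dominates in the stated range.

**Step 4: The lower bound.**

**Lemma 4.** *Let every switch cost 1. Suppose a phase has $J$ rounds. In each round a fair coin chooses between two bills, which may depend on earlier coins, and every shop pays at least 1 under one of the two. Suppose that some shop always pays at most $A$ over the phase. Then every randomized algorithm has CR at least $J/(2A+2)$.*

*Proof.* With probability at least $1/2$, the shop held before a round is charged at least 1. The algorithm then pays at least 1 whether or not it moves. The optimum pays at most $A+1$ per phase. Repeat independent phases. ∎

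Let
$$h=\lfloor(d-1)/2\rfloor,\qquad q=\max\Big\{1,\Big\lfloor\frac{\ln\Delta}{5\ln(d\ln\Delta)}\Big\rfloor\Big\},\qquad B=hq+1.$$
The shops are the points $\theta\in[0,1]^h$ whose coordinates have the form $\sum_{k=1}^q\xi_kB^{-k}$ with $\xi_k\in\{0,1\}$. Round $(j,k)$ reveals digit $k$ of coordinate $j$ of a uniformly random target shop. If $z$ is that coordinate truncated after $k$ digits, the bill is
$$c(\theta)=4B^{2k}(\theta_j-z)^2+1/B .$$
The two possible values of $z$ differ by $B^{-k}$, so every shop pays at least 1 under one of them. The target pays at most $4/(B-1)^2+1/B\le5/(hq)$ per round. Lemma 4 gives a CR of at least $hq/12$.

The bills lie in the span of $1$, the $\theta_j$ and the $\theta_j^2$, which has dimension at most $d$. Their spread is at most $5B^{2q+1}\le(dq)^{5q}\le\Delta$. ∎

## E Proof of Theorem 4

**Upper bounds.** As in Appendix D, $\lambda\ge0$ and $x$ remains a distribution. We have
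$$\sum_ia_ix_i'=2\lambda-\langle c,x\rangle,\qquad\sum_ia_i|x_i'|\le2\lambda+\langle c,x\rangle .$$
Lemma 1 therefore gives $\mathbb E[\mathrm{ALG}]\le6\int\lambda+2\Gamma$.

While $\mu_i\ge\varepsilon$, the differential equation implies $a_i(\ln(x_i+\varepsilon))'\ge\lambda-c(i)$. On any such interval,
$$\int\lambda\le\int c(i)+a_i\ln(1+1/\varepsilon).\tag{10}$$
If $o$ always uses a recommended shop, we sum (10) over its visits with $\varepsilon=1/(3m)$. This gives the factor $6\ln(1+3m)$.

For a general schedule $o$, we apply (10) during each visit to the representative of the visited cell. That shop has no larger fee. By monotonicity and homogeneity, its bills are at most $d$ times larger. In every period, its cell differs from the cell of some recommendation by at most $1+\log_d\eta(o)$ in each coordinate. So we may take
$$\varepsilon=\frac1{3m}\big(3(2+\log_d\eta(o))^2\big)^{-d}.$$
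Both $d$ and $\ln(1+1/\varepsilon)$ are at most $\ln(6m)+\psi(\eta(o))$, which gives the first term of the minimum. The same argument with $\nu_{s_0}$ gives the second.

**Lower bounds.** Fix integers $1\le h\le d/2$ and $q\ge1$, and put $K=2^q$ and $B=d^q\ge hq$. There is a shop for each choice of a level $k\in\{0,\dots,K-1\}$ for each of $h$ disjoint pairs of resources. It charges $(B^k,B^{K-1-k})$ for that pair, and 1 for unused resources. The spread is $d^{q(2^q-1)}$.

For each pair, run a random binary search for a level in $q$ rounds. Suppose the current interval of levels is split between $k$ and $k+1$.

- If the lower half is chosen, demand $B^{-(k+1)}$ of the first resource.
- If the upper half is chosen, demand $B^{-(K-1-k)}$ of the second resource.

Every shop on the wrong side of the split pays at least 1, and the final target pays at most $1/B$. Lemma 4 gives a CR of at least $hq/4$.

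With $h=\lfloor d/2\rfloor$ and $q=\max\{1,\lfloor\log_4\log_d\Delta\rfloor\}$, the spread is at most $\Delta$ and the CR is $\Omega(\psi(\Delta))$. Taking $\Delta=\eta$ and constant advice gives $\Omega(\psi(\eta))$ at error at most $\eta$. For $m\ge2$, taking $h=1$ and $q=\lfloor\log_2m\rfloor$ and recommending every shop gives $\Omega(\log m)$. The larger of the last two bounds has the order of their sum. ∎

## F Proof of Theorem 5

Associate with season $t$ the bills $c_t(i)=\min\{r_ix_t,b_i\}$. In that season, any skier pays at least $c_t(i)$ for some shop $i$ that she visits. This is the shop where she buys or, if she does not buy, the visited shop with the lowest rent. By the triangle inequality, the ski problem and the billing problem have the same offline optimum.

**Removing the knowledge of $x_t$.** We simulate an algorithm for the billing problem by doubling, as in [17]. Suppose both it and the skier start a season at $s$. Its cost in a season of length $x$ is at least
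$$V(x)=\min_i\big(D(s,i)+\min\{r_ix,b_i\}\big).$$
For $k\in\mathbb Z$, let $\xi_k=\sup\{x:V(x)\le2^k\}$. Stage $k$ covers the times between $\xi_{k-1}$ and $\xi_k$.

- If $\xi_k<\infty$, some shop satisfies $D(s,i)+r_i\xi_k\le2^k$. The skier rents there.
- If $\xi_k=\infty$, some shop satisfies $D(s,i)+b_i\le2^k$. She buys there, and no further stage is needed.

She returns to $s$ after each stage, so stage $k$ costs at most $2^{k+1}$. All sufficiently early stages simply rent at $s$. The last stage that she starts satisfies $2^{k-1}\le V(x_t)$, so the season costs at most $8V(x_t)$. She then gives $c_t$ to the simulated algorithm and copies its move. Her total cost is at most 9 times its cost.

**Upper bounds.** The randomized bounds now follow from Theorem 4. For the deterministic bound, keep only the cell representatives, of which there are $n'\le(2+\log_2\Delta)^2$. This at most doubles the optimum, up to an additive constant. The work function algorithm is $(2n'-1)$-competitive on these shops [4].

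**Lower bounds.** A skier who does not switch pays at least the bill of her current shop. Lemmas 3 and 4 therefore apply to the ski problem, and a round in Lemma 4 may consist of several seasons.

For randomized algorithms, take the instance of Appendix E with $d=2$, where the resources are renting and buying. Multiply the demands and the switching cost by $B^K$, so that the demands become integers. One season of length $B^K$ has bills $b_i$. A run of $B^K$ seasons of length $B^{-K}$ has total bills $r_i$. Every round can thus be realized, and the CR is $\Omega(\log\log\Delta)$.

For deterministic algorithms, let $L$ be the largest integer with $L^42^L\le\Delta$, and put $K=L^2$. The shops are as follows.

- For $0\le i,j<L$, a *grid shop* has prices $(K2^i,K2^j)$ and fee $\Delta(2K)^{2L-i-j}$. Its prices lie in $[K,\Delta/K]$.
- Two *extreme shops* have prices $(1,\Delta)$ and $(\Delta,1)$, and fee $\Delta$.

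Let $c_s$ be the bill vector of a season of length $b_s/r_s$. Then $c_s(s)=b_s\le\Delta$, and
$$c_s(p)/c_s(s)=\min\{r_p/r_s,\ b_p/b_s\}.$$
For each grid shop $p$, let $f_p(s)=p$, unless $s$ has a larger fee than $p$. In that case let $f_p(s)$ be the shop $(1,\Delta)$.

If $f_p(s)\ne f_p(s')$, then one of $s,s'$ has fee at least $2Ka_p$, while the images are at distance at most $2a_p$. This is the switching condition of Lemma 3.

If $s$ is extreme, every image pays at most $c_s(s)/K$. If $s$ is a grid shop, the same holds for the images at $(1,\Delta)$. The remaining images have indices $(i_s-u,j_s-v)$ with $u+v\ge0$. Relative to $c_s(s)$, they pay at most
$$\sum_{u+v\ge0}2^{-\max\{u,v\}}=\sum_{k\ge0}(4k+1)2^{-k}=10 .$$
Lemma 3 with $A=11$ gives a CR of at least $L^2/12=\Omega(\log^2\Delta)$. ∎
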